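# A SHARP REGULARITY THRESHOLD FOR ENERGY-BASED MULTILEVEL QUANTIZATION IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse-level corrections are used to speed up the computation of centroidal Voronoi tessellations. This paper asks whether they also improve the quantizer that is reached. We study a variant of the multilevel scheme of Du and Emelianenko on an interval with fixed end generators and $N=2^J$ gaps, in which the distortion is minimized exactly along hat functions of the current mesh. For a positive $C^\alpha$ density with $1/2<\alpha<1$, the relative excess over the global minimum after $n$ cycles is $O(n^{-(2\alpha-1)/(1-\alpha)}+N^{1-2\alpha})$ from every initial configuration. This holds although local minima may have an excess bounded away from zero. For a suitable density, both terms are attained along a sequence of values of $N$. The exponent $1/2$ is critical. The scheme is asymptotically optimal for positive densities with modulus of continuity $o(r^{1/2})$, but for some positive $C^{1/2}$ densities it can stall at an excess independent of $N$.

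**Key words.** Optimal quantization, centroidal Voronoi tessellations, multilevel method, uniform convergence, local minima, Hölder densities

## 1. Introduction

Optimal quantizers and centroidal Voronoi tessellations (CVTs) are basic tools in data compression, clustering and mesh generation [8, 10]. Given a positive continuous density $\rho$ on $[0,1]$, a scalar quantizer is described by a configuration of generators in
$$\mathbf W=\{Z=(z_i)_{i=0}^N:\ 0=z_0\le z_1\le\dots\le z_N=1\}.$$
As in the analysis of [7], the two ends act as fixed generators. The *distortion* and its *relative excess* are
$$\mathcal H(Z)=\int_0^1\min_i|x-z_i|^2\rho(x)\,dx,\qquad \mathcal E(Z)=\frac{\mathcal H(Z)}{\mathcal H_*}-1,\qquad \mathcal H_*=\min_{\mathbf W}\mathcal H .$$
The CVTs are the critical points of $\mathcal H$. Log-concavity of $\rho$ is the classical condition for their uniqueness [11]. Without it, Lloyd's iteration may end in a poor local minimum.

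Du and Emelianenko [7] proposed successive corrections along a hierarchy of hat functions. Their theorem gives a contraction factor independent of $N$ for smooth densities $1+\epsilon g$ with $\epsilon=O(1/N)$. They minimize a preconditioned gradient norm, which vanishes at every CVT and so cannot distinguish good CVTs from bad ones. The same corrections can be applied to $\mathcal H$ itself. A coarse correction may then carry many generators over an energy barrier at once. We ask for which densities this forces the iteration to approach the *global* minimum.

For the scheme of section 2, which uses exact line searches, the answer is governed by the Hölder exponent $1/2$. If $\rho\in C^\alpha$ is positive and $1/2<\alpha<1$, then from every initial configuration
$$\mathcal E(Z^{(n)})\le C\big(n^{-\beta}+N^{1-2\alpha}\big),\qquad \beta=\frac{2\alpha-1}{1-\alpha}.\tag{1.1}$$
Neither exponent can be improved. The bound reflects the coarse corrections, since densities in the same class can have nondegenerate local minima with $\mathcal E\ge c>0$ for infinitely many $N$. At the endpoint, a modulus of continuity $o(r^{1/2})$ still gives $\mathcal E\to0$ as $n,N\to\infty$, while $O(r^{1/2})$ does not.

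The heuristic reason is as follows. A coarse displacement of size $t$ gains an amount of order $t$ by redistributing generators. It also drags their fine pattern, which was adapted to $\rho$, out of position, at a cost of order $t^{2\alpha}$. For small $t$ the gain wins when $2\alpha>1$.

Other multilevel quantization methods are due to Koren, Yavneh and Spira [13] and to Di, Emelianenko and Nash [6]. Koren and Yavneh [12] redistribute generators on coarse scales and report better local minima in computations. The subspace correction theory of [3, 15] assumes convexity, and the continuum gradient flow of [2] is analyzed for smooth, nearly constant densities. We know of no earlier guarantee of near-global optimality for hat function corrections in the presence of bad local minima. Such guarantees are known for a different local search, which swaps several centers at a time [4, 9]. Good scalar quantizers can also be obtained by companding [14] or dynamic programming [16]; our subject is what multilevel descent achieves.

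Several ideas are borrowed. The change of variable by $\rho^{1/3}$ goes back to Panter and Dite [14]. The dyadic estimate behind the exponent $2\alpha$ is in the spirit of Young's integral [17] and the commutator estimate of Constantin, E and Titi [5]. The examples use pinning as in the Frenkel–Kontorova model [1].

Section 2 describes the algorithm. Section 3 proves the convergence theorem, and section 4 constructs the examples showing that it is sharp. Section 5 concludes.

## 2. The multilevel algorithm

### 2.1. Space decomposition

Let $N=2^J$ and $h=1/N$. The $i$-th *gap* is $[z_{i-1},z_i]$, and $g_i$ is its length. For dyadic $m\in[h,1]$, divide the gaps into $1/m$ runs of $mN$ consecutive gaps. These are the *blocks* $Q$ of *size* $|Q|=m$. The *length* $\ell(Q)$ is the sum of the $g_i$ in $Q$.

A *pair of scale $m$* is the union $B$ of two adjacent blocks $B^-,B^+$ of size $m$, and we put $|B|=2m$. Number the pairs of one scale from left to right. The even pairs are disjoint. The odd pairs are the blocks of size $2m$.

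Suppose $B^-$ and $B^+$ occupy $[a,z]$ and $[z,a']$, and let $\psi_B$ be the hat function on $[a,a']$ with $\psi_B(z)=1$. The *search line* of $B$ consists of the configurations
$$z_i^t=z_i+t\psi_B(z_i),\qquad a-z\le t\le a'-z .$$
Thus the middle generator moves and each half follows affinely. If a half has length zero, we spread its generators evenly as it reopens. To *correct* $B$ is to replace $Z$ by a global minimizer of $\mathcal H$ on this line. Ties are broken arbitrarily.

### 2.2. Description of the algorithm

**Algorithm 2.1. Successive correction $V(1,0)$ scheme for the distortion.**

*Input:* any $Z^{(0)}\in\mathbf W$.

*Cycle $n$:* starting from $Z^{(n-1)}$, for $m=h,2h,\dots,1/2$,

1. correct all even pairs of scale $m$;
2. correct all odd pairs of scale $m$.

*Output of the cycle:* $Z^{(n)}$.

We call steps 1 and 2 the *half-sweeps* of scale $m$. The corrections in a half-sweep do not interact. A cycle consists of fewer than $2N$ scalar minimizations. In contrast with [7], the objective is $\mathcal H$, the hats are evaluated on the current mesh rather than stored in advance, and the order of the corrections is the one specified above.

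## 3. The uniform convergence theory

Write $w=\rho^{1/3}=e^\phi$ and $\Phi(x)=\int_0^xw$. Multiplying $\rho$ by a constant, we assume $\Phi(1)=1$. Throughout this section
$$|\phi(x)-\phi(y)|\le K|x-y|^\alpha,\qquad 0<\alpha<1,$$
and $\kappa=\alpha/3$. Constants depend only on $\alpha$ and $K$. Sums over sizes $s$ are dyadic.

### 3.1. Technical lemmas

Let $L_i=\Phi(z_i)-\Phi(z_{i-1})$. For a block or pair $Q$, put $L(Q)=\sum_{i\in Q}L_i$ and $q_Q=L(Q)/|Q|$. For a single gap we write $q_i=L_i/h$. If $Q$ has halves $Q^\pm$, define
$$r_Q=\frac{\ell(Q^-)-\ell(Q^+)}{\ell(Q)},\qquad u_Q=\frac{L(Q^-)-L(Q^+)}{L(Q)},\qquad d_Q=q_Q^{3/2}u_Q .$$
All three are set to zero if $\ell(Q)=0$. Since $u_Q=\tanh\big(\frac12\log (L(Q^-)/L(Q^+))\big)$, and similarly for $r_Q$,
$$|u_Q-r_Q|\le\operatorname{osc}_Q\phi .\tag{3.1}$$

Call a cycle *regular* if the gaps of its input are $O(h)$. Estimates for a regular cycle may depend on the implied constant, which in our applications depends only on $\alpha$ and $K$.

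**Lemma 3.1.** *For every initial configuration, $\mathcal H(Z^{(1)})\le Ch^2$, and all cycles from the third on are regular. If the first cycle is regular, so is the second. During the half-sweeps of scale $m$ in a regular cycle:*

*(a) every block with $2h\le|Q|\le m$ satisfies $|r_Q|+|u_Q|\le C|Q|^\kappa$, and all gaps are at most $Ch$, at every point of the current search lines;*

*(b) every pair satisfies $|r_B|+|u_B|\le Cm^\kappa$ just after its correction.*

*Proof.* For a run $Q$ of $k$ gaps, define its efficiency
$$\eta(Q)=\ell(Q)^{3/2}k^{-1}\Big(\sum_{i\in Q}g_i^3\Big)^{-1/2}\in(0,1],$$
with $\eta(Q)=1$ if $\ell(Q)=0$. A correction does not lower the efficiency of either half of its pair.

Suppose the halves of $B$ have $k$ gaps each and efficiencies $\eta_\pm$. Along the search line,
$$\sum_{i\in B}g_i^3=k^{-2}\big(\ell(B^-)^3\eta_-^{-2}+\ell(B^+)^3\eta_+^{-2}\big).$$
The minimum of this expression is $k^{-2}\ell(B)^3(\eta_-+\eta_+)^{-2}$. The distortion on $B$ is a fixed multiple of the same expression, up to a factor $\exp O(\ell(B)^\alpha)$. Hence, after the correction,
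$$\eta(B)\ge e^{-C\ell(B)^\alpha}\,\frac{\eta_-+\eta_+}2 .\tag{3.2}$$

Let $\bar\eta_m$ be the mean efficiency of the blocks of size $m$ once the scales below $m$ have been treated. The odd pairs have total length one, so the mean of $\ell(B)^\alpha$ over them is at most $(2m)^\alpha$. Therefore
$$\bar\eta_h=1,\qquad \bar\eta_{2m}\ge\max(\bar\eta_m-Cm^\alpha,\ c\,\bar\eta_m).$$
Use the first bound for small $m$ and the second for the boundedly many remaining scales. This gives $\bar\eta_1\ge c$, and so $\mathcal H(Z^{(1)})\le Ch^2$.

Now consider any cycle whose input has $\mathcal H\le Ch^2$. By energy descent and Hölder's inequality, $\ell(B)\le C|B|^{2/3}$ throughout. Induction in (3.2) gives $\eta(B)\ge\exp(-Cm^{2\kappa})$ after each correction of scale $m$. Since $\eta(B)^{-2}\ge1+3r_B^2$, we get $|r_B|\le Cm^\kappa$.

When $B$ is a block, the later corrections of the cycle preserve $r_B$ or reset it to zero. This proves the bounds on $r$. For nested blocks $Q\subset I$,
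$$\frac{\ell(Q)}{|Q|}=\frac{\ell(I)}{|I|}\prod_{Q\subsetneq Q'\subseteq I}(1\pm r_{Q'}).\tag{3.3}$$
Taking $|I|=1$ shows that the output of the cycle has gaps $O(h)$. The assertions about regularity follow.

In a regular cycle, a half-sweep of scale $m$ multiplies $\max_{|I|=m}\ell(I)/m$ by at most $1+Cm^\kappa$, and passing to the next scale does not increase this maximum. Thus pairs of the current scale have length at most $Cm$. Formula (3.3) now bounds the gaps on their search lines, and (3.1) gives the bounds on $u$. □

Next we express the energy through the coefficients $d_Q$. Put $E(Z)=h\sum_iq_i^3$. Iterating $\frac12(q_{Q^-}^3+q_{Q^+}^3)=q_Q^3+3d_Q^2$ gives, for each pair $B$,
$$h\sum_{i\in B}q_i^3=|B|q_B^3+3|B|d_B^2+3\sum_{Q\subseteq B^\pm,\ |Q|\ge2h}|Q|\,d_Q^2 .\tag{3.4}$$
Set $X_s=\big(\sum_{|Q|=s}s\,d_Q^2\big)^{1/2}$, the sum being over blocks. The $q_I$ of any one size have mean one. Hence, for dyadic $\mu\in[h,1]$,
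$$E-1=\sum_{|I|=\mu}\mu\,(q_I-1)^2(q_I+2)+3\sum_{2h\le s\le\mu}X_s^2 .\tag{3.5}$$

**Lemma 3.2.** *We have $\mathcal E(Z^{(1)})\le C$. If the gaps of $Z$ are $O(h)$, then $\mathcal E(Z)=E(Z)-1+O(h^\alpha)$.*

*Proof.* The distortion on gap $i$ is $\frac1{12}L_i^3\exp O(g_i^\alpha)$. Thus $\mathcal H_*\ge ch^2$, which with Lemma 3.1 gives the first claim. Also $12N^2\mathcal H=E+O(h^\alpha)$ when the gaps are $O(h)$.

Choosing all $L_i$ equal gives $12N^2\mathcal H_*\le1+Ch^\alpha$. Two cycles applied to a global minimizer produce a global minimizer with gaps $O(h)$. Since $E\ge1$, we obtain $12N^2\mathcal H_*\ge1-Ch^\alpha$. □

The following estimate measures how much a coarse move disturbs the finer scales. Let $K_\mu\le K$ be the $\alpha$-Hölder constant of $\phi$ over distances at most $C\mu$, where $Cm$ is the bound on the length of a pair of scale $m$ from Lemma 3.1. For $s\le m\le\mu$ and $v\ge0$, put
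$$\omega_s(v)=s^\kappa\big(v+K_\mu(mv)^\alpha\big)+K_\mu\min(s^\alpha,\ mv\,s^{\alpha-1}).$$
Splitting the sum at $s=mv$ gives
$$\sum_{s\le m}\omega_s(v)\le C\omega(v),\qquad \omega(v):=m^\kappa v+K_\mu(mv)^\alpha .\tag{3.6}$$

**Lemma 3.3.** *Let $\mu$ be sufficiently small. In a regular cycle, let $Z,Z'$ lie on the search line of a pair $B$ of scale $m\le\mu$, and suppose $|d_B(Z)|,|d_B(Z')|\le v$. Then every block $Q\subseteq B^\pm$ of size $s\ge2h$ satisfies*
$$|d_Q(Z')-d_Q(Z)|\le C\omega_s(v).$$

*Proof.* The number $q=q_B\le C$ is constant on the line. We may assume $q>0$ and, by continuity, that both halves have positive length in $Z$ and $Z'$. Primes refer to $Z'$. Put $\bar u=\max(|u_B|,|u_B'|)$, so that $q^{3/2}\bar u\le v$. The middle generators differ by $|t|\le Cmq\bar u$.

Let $I$ be the half containing $Q$. Because $\mu$ is small, the products in (3.3) are bounded above and below. Hence $q_Q/q_I\le C$. The affine map between the two positions of $I$ moves points by at most $|t|$, so it changes $q_Q/q_I$ by a factor $1+O(K_\mu|t|^\alpha)$. As $q_I=q(1\pm u_B)$,
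$$|q_Q'^{\,3/2}-q_Q^{3/2}|\le Cq^{3/2}(\bar u+K_\mu|t|^\alpha)\le C\big(v+K_\mu(mv)^\alpha\big).\tag{3.7}$$

We claim that
$$|u_Q'-u_Q|\le CK_\mu(qs)^\alpha\min(1,\ m\bar u/s).\tag{3.8}$$
Since $r_Q'=r_Q$ and $Q$ has length at most $Cqs$, (3.1) gives the bound $CK_\mu(qs)^\alpha$. This suffices when $\bar u\ge1/2$.

If $\bar u<1/2$, then $\ell(Q^\pm)\asymp qs$ everywhere between $Z$ and $Z'$. The derivative of the mean of $w$ over an interval of length $\ell$, with respect to either endpoint, is $O(K_\mu\ell^{\alpha-1})$. So $\log(L(Q^-)/L(Q^+))$ changes by at most $CK_\mu|t|(qs)^{\alpha-1}$, which proves (3.8).

Multiply (3.7) by $|u_Q|\le Cs^\kappa$, multiply (3.8) by $q_Q'^{\,3/2}\le Cq^{3/2}$, and add. □

For a half-sweep, let $v_B$ be the larger of the values of $|d_B|$ before and after the correction. Put $U=(\sum_B|B|v_B^2)^{1/2}$, summing over the pairs corrected.

**Proposition 3.4.** *There is $\xi>0$ with the following property. Suppose a regular cycle lowers $\mathcal E$ by $\Gamma$, and suppose $M>0$ and a dyadic $\mu$ satisfy*
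$$\Gamma+h^\alpha\le\xi M^2,\qquad \mu^\kappa\le\xi,\qquad K_\mu(\mu M)^\alpha\le\xi M .\tag{3.9}$$
*Then each half-sweep of scale $m\le\mu$ has $U\le M$, and $X_s\le2M$ for $2h\le s\le m$ both before and after it. The output of the cycle satisfies*
$$\mathcal E\le CM^2\big(\mu^{-2}+\log(2+1/M)\big).\tag{3.10}$$

*Proof.* Let $Z_a$ and $Z_b$ be the configurations before and after a half-sweep. Let $Z_c$ be obtained by choosing $d_B=0$ on each of its search lines. Exact minimization gives $\mathcal H(Z_b)\le\mathcal H(Z_c)$. By Lemmas 3.1 and 3.2,
$$\max\big(E(Z_a),E(Z_b)\big)-E(Z_c)\le\Gamma+Ch^\alpha .\tag{3.11}$$

The function $\omega_s$ is increasing and concave and vanishes at zero. So $\omega_s(v)\le\omega_s(U)(1+v/U)$ when $U>0$, and in all cases $\sum_B|B|\omega_s(v_B)^2\le4\omega_s(U)^2$. By Lemma 3.3, the values of $X_s$ at the three configurations differ by at most $C\omega_s(U)$ for $s\le m$.

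Put $V=\max_{2h\le s\le m}X_s(Z_a)$, with $V=0$ if $m=h$. Insert (3.4) into (3.11). The terms $|B|q_B^3$ cancel, and (3.6) gives
$$U^2\le C\big(\Gamma+h^\alpha+V\omega(U)+\omega(U)^2\big).\tag{3.12}$$

We argue by induction over the half-sweeps. By (3.9), $\omega(v)\le2\xi(m/\mu)^\kappa v$ for $v\ge M$. If $V\le2M$ and $U>M$, then (3.12) gives $U^2\le C\xi U^2$, which is impossible for small $\xi$. Thus $V\le2M$ implies $U\le M$.

Each $X_s$ is at most $U\le M$ just after the odd half-sweep of scale $s/2$. Its later increase is at most
$$C\sum_{m\le\mu}\xi(m/\mu)^\kappa M\le M.$$
This closes the induction.

If $\mu<h$, then (3.10) follows from $\mathcal E\le C$. Otherwise consider the configuration between the two half-sweeps of scale $\mu$. Summing over all pairs of this scale gives $\sum_B|B|d_B^2\le2M^2$, and hence $\sum_B|d_B|\le M/\mu$.

We have $|q_{B^-}^{3/2}-q_{B^+}^{3/2}|\le C|d_B|$, and the $q_I$ have mean one. It follows that $|q_I-1|\le CM/\mu$ for all blocks of size $\mu$. Also $X_s\le\min(2M,Cs^\kappa)$. Formula (3.5) and Lemma 3.2 give (3.10) for this configuration, and the rest of the cycle does not increase $\mathcal E$. □

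### 3.2. Uniform convergence theorem

**Theorem 3.5.** *Let $\rho$ be positive on $[0,1]$, let $N=2^J$, and let $Z^{(n)}$ be generated by Algorithm 2.1 from any $Z^{(0)}\in\mathbf W$.*

*(a) If $\rho\in C^\alpha$ with $1/2<\alpha<1$, then (1.1) holds for all $n\ge1$. The constant depends only on $\alpha$ and the Hölder seminorm of $\log\rho$.*

*(b) If the modulus of continuity of $\rho$ is $o(r^{1/2})$, then $\mathcal E(Z^{(n)})\to0$ as $\min(n,N)\to\infty$, uniformly in $Z^{(0)}$.*

In particular, under (a) every fixed point of the cycle has $\mathcal E\le CN^{1-2\alpha}$.

### 3.3. Proof of Theorem 3.5

Write $\mathcal E_n=\mathcal E(Z^{(n)})$ and $\Gamma_n=\mathcal E_{n-1}-\mathcal E_n$. By Lemma 3.2, $\mathcal E_n\le C$ for $n\ge1$, so it suffices to consider $n\ge3$.

(a) Take $M^2=\xi^{-1}(\Gamma_n+h^\alpha)\le C$. Choose $\mu$ dyadic and within a factor two of a sufficiently small fixed multiple of $M^{(1-\alpha)/\alpha}$. Then (3.9) holds, and (3.10) gives $\mathcal E_n\le CM^{2(2\alpha-1)/\alpha}$. With $p=\alpha/(2\alpha-1)>1$, this reads
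$$\mathcal E_n^{\,p}\le C_1(\mathcal E_{n-1}-\mathcal E_n+h^\alpha).$$

If $\mathcal E_n^p\le2C_1h^\alpha$, then $\mathcal E_n\le Ch^{2\alpha-1}$. Otherwise monotonicity gives $\mathcal E_k^p\le2C_1(\mathcal E_{k-1}-\mathcal E_k)$ for $3\le k\le n$. For these $k$,
$$\mathcal E_k^{1-p}-\mathcal E_{k-1}^{1-p}\ge c .$$
This follows from the mean value theorem if $\mathcal E_{k-1}\le2\mathcal E_k$, and from $\mathcal E_k\le C$ if not. Summing gives $\mathcal E_n\le Cn^{-1/(p-1)}=Cn^{-\beta}$.

(b) Take $\alpha=1/2$, so that $K_\mu\to0$ as $\mu\to0$. Fix a small dyadic $\mu$. Some $k\in[3,n]$ has $\Gamma_k\le C/(n-2)$. Apply Proposition 3.4 to that cycle with
$$M=\max\big(\xi^{-1/2}(\Gamma_k+h^{1/2})^{1/2},\ M_\mu\big),\qquad M_\mu=\xi^{-2}K_\mu^2\mu .$$
Uniformly in the initial configuration,
$$\limsup_{n,N\to\infty}\mathcal E_n\le C\big(K_\mu^4+M_\mu^2\log(2+1/M_\mu)\big),$$
where the last term is read as zero if $M_\mu=0$. Let $\mu\to0$. □

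## 4. Examples

**Theorem 4.1.** *Let $1/2\le\alpha<1$. There are a positive density $\rho$ with $\|\log\rho\|_{C^\alpha}$ as small as desired, a power of two $\Lambda$, and $c>0$ such that the following hold for $N=\Lambda^j$ and all large $j$.*

*(a) If $j$ is odd, $\mathcal H$ has a nondegenerate local minimizer with $\mathcal E\ge c$.*

*(b) If $j$ is even, Algorithm 2.1 has a fixed point $Z^*$ with $\mathcal E(Z^*)\ge cN^{1-2\alpha}$. For all $Z^{(0)}$ in a neighborhood of $Z^*$ and all $n$, we have $\mathcal E(Z^{(n)})\ge\mathcal E(Z^*)$.*

*(c) If $j$ is even and $\alpha>1/2$, then for each $n\ge1$ some initial configuration gives $\mathcal E(Z^{(n)})\ge c(n^{-\beta}+N^{1-2\alpha})$.*

For $\alpha=1/2$, part (b) shows that Theorem 3.5(b) fails in $C^{1/2}$.

In sections 4.1 and 4.2, unprimed constants are absolute, and $\epsilon>0$ is small compared with all of them. Primed constants may depend on $\alpha$, $\epsilon$ and $\Lambda$.

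### 4.1. A density with pinned local minima

Choose a power of two $\Lambda$ with $\Lambda^{-\alpha(1-\alpha)/(1+\alpha)}\le\epsilon^2$. For $j\ge1$ put
$$\lambda_j=\Lambda^{-j},\qquad b_j=\epsilon\lambda_j^\alpha,\qquad \nu_j=\lambda_j^{1/(1+\alpha)} .$$
Then $\Lambda^{-\alpha},\Lambda^{\alpha-1}\le\epsilon$ and $(\lambda_j/\nu_j)^2\le\epsilon b_j$. Let $\delta_j=\epsilon$ for odd $j$ and $\delta_j=\delta_0\lambda_j^{\alpha-1/2}$ for even $j$. The number $\delta_0\in(0,\epsilon]$ is chosen last, and the constants in the lemmas below do not depend on it.

With $\phi_{<j}=\sum_{l<j}\phi_l$, define recursively
$$\theta_j(x)=A_j\int_0^xe^{\phi_{<j}(y)-\delta_jy}\,dy+\sin\frac x{\nu_j},\qquad \phi_j=b_j\cos2\pi\theta_j ,$$
where $A_j$ is fixed by $\theta_j(1)=\Lambda^j$. Set $\phi=\sum_j\phi_j$, $w=e^\phi$ and $\rho=w^3$. The wave $\phi_j$ will pin the generators at its crests, whose spacing is biased by the factor $e^{\delta_jx}$.

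We have $\|\phi_{<j}\|_\infty=O(\epsilon)$ and $\lambda_jA_j=1+O(\epsilon)$. Differentiation and summation of geometric series give
$$\lambda_j\theta_j'=1+O(\epsilon),\qquad \lambda_j\|\phi_{<j}'\|_\infty+\|\phi_{>j}\|_\infty+\lambda_j^2\|\theta_j''\|_\infty\le C\epsilon b_j .\tag{4.1}$$
Splitting the series at $\lambda_l\approx|x-y|$ shows that $\phi$ and its partial sums have $C^\alpha$ norm $O(\epsilon)$.

Fix $j$, take $h=\lambda_j$, and drop the index from $\theta,b,\nu,\delta,A$. The *phase* of generator $i$ is $p_i=\theta(z_i)-i$, so that $p_0=p_N=0$.

**Lemma 4.2.** *There is an absolute $\bar p\in(0,1/4)$ such that the Hessian of $\mathcal H$ is positive definite on the box $\mathcal B=\{\max_i|p_i|\le\bar p\}$. The box contains a critical point $Z^*$ with*
$$p_i=O(\epsilon),\qquad L_i=A^{-1}e^{\delta z_i^*}\big(1+O(\sqrt{\epsilon b})\big),\qquad \mathcal E(Z^*)\ge c\delta^2-Ch^\alpha .\tag{4.2}$$

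*Proof.* Put $\bar g=1/\theta'(z_i)$ and $\rho_i=e^{3\phi_{<j}(z_i)}$. By (4.1), for bounded $r$,
$$\rho(z_i+\bar gr)=\rho_i\big(1+3b\cos2\pi(p_i+r)+O(\epsilon b)\big).\tag{4.3}$$
Also $g_k=\bar g(1+p_k-p_{k-1}+O(\epsilon b))$ for $k=i,i+1$.

If $x_\pm$ are the ends of the $i$-th Voronoi cell, then $\partial_i\mathcal H=2\int_{x_-}^{x_+}(z_i-x)\rho\,dx$. The Hessian is tridiagonal. In row $i$, the diagonal entry exceeds the sum of the absolute off-diagonal entries by at least
$$2\int_{x_-}^{z_i}(\rho-\rho(x_-))+2\int_{z_i}^{x_+}(\rho-\rho(x_+))=6\rho_i\bar gb\,\big(1+O(\bar p+\epsilon)\big).$$
This is positive for small $\bar p$.

Let $Z^*$ minimize $\mathcal H$ on $\{\max_i|p_i|\le C_2\epsilon\}$. If $p_i=C_2\epsilon$, then $g_i\ge\bar g(1-C\epsilon b)$ and $g_{i+1}\le\bar g(1+C\epsilon b)$. Since $\int_{-1/2}^{1/2}r\cos2\pi(p+r)\,dr=-\sin(2\pi p)/(2\pi)$, formula (4.3) gives
$$\partial_i\mathcal H\ge\rho_i\bar g^2b\Big(\frac3\pi\sin(2\pi C_2\epsilon)-C\epsilon\Big)>0$$
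for a large absolute $C_2$. This contradicts minimality. The case $p_i=-C_2\epsilon$ is symmetric, so $Z^*$ is a critical point.

Criticality and (4.3) imply $g_{i+1}/g_i=1+O(b)$. The second differences of $(p_i)$ are therefore $O(b)$. Averaging $k\le N/2$ consecutive first differences gives
$$|p_i-p_{i-1}|\le C(\epsilon/k+kb).$$
For $k=\lceil h^{-\alpha/2}\rceil$ this is $O(\sqrt{\epsilon b})$. Since $w=A^{-1}e^{\delta x}\theta'\,(1+O(\sqrt{\epsilon b}))$, the formula for $L_i$ follows.

The relative variance of the $L_i$ is thus at least $c\delta^2-Ch^\alpha$. Comparison with the configuration having equal $L_i$, as in (3.5), gives the bound on $\mathcal E$. □

For odd $j$ we have $\delta=\epsilon$, and Theorem 4.1(a) follows.

### 4.2. Fixed points of the cycle

Consider a pair $B$ of scale $m$ in $Z^*$ and its search line $Z^t$. The gaps of $Z^*$ are $h(1+O(\epsilon))$. The main range of displacements is
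$$\bar ph/2\le|t|\le\epsilon^{1/3}m .\tag{4.4}$$
Let $B^-$ occupy $[a,a+\ell]$, put $\tau(x)=t(x-a)/\ell$, and let $\langle\cdot\rangle$ denote the mean over $[a,a+\ell]$. The next lemma says that such a move takes a fixed fraction of the generators off the crests, and also misaligns them with the rest of the density.

**Lemma 4.3.** *In the range (4.4), with $F(x)=\theta(x+\tau(x))-\theta(x)$,*
$$\langle1-\cos2\pi F\rangle\ge c,\qquad \big\langle|\phi(x+\tau)-\phi(x)|^2\big\rangle\ge c'|t|^{2\alpha}.$$

*Proof.* Put $G=e^{\phi_{<j}-\delta x}$. Then $F=F_0+F_1$, where
$$F_0=A\int_x^{x+\tau}G,\qquad F_1=2\sin\frac{\tau}{2\nu}\,\cos\frac{x+\tau/2}{\nu}.$$

*Step 1.* Let $T=A|t|\ge\bar p/3$ and $f(x)=T\,G(x)(x-a)/\ell$. We show that $\operatorname{dist}(f,\mathbb Z)\ge c_1$ on a fraction at least $c_1$ of $[a,a+\ell]$, for an absolute $c_1>0$.

We use an elementary fact. Suppose a function on an interval has a positive derivative varying by a factor at most $C$, and total increase $R\ge\zeta$, where $\zeta\le1$. Then its distance from $\mathbb Z$ is at least $\zeta/8$ on a fraction at least $1/(2C)$ of the interval. Indeed, the excluded values in its range have measure at most $(R+1)\zeta/4\le R/2$.

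Fix a small absolute $\zeta_0$. Let $l<j$ be the largest index with $Tb_l\ge\zeta_0$, and let $l=0$ if there is none. Define $\tilde f$ like $f$, with $\phi_{\le l}$ in place of $\phi_{<j}$. Then $|f-\tilde f|\le C\zeta_0$. If $l\ge1$, we also have $|f-\tilde f|\le C\epsilon Tb_l$. On $S=[a+\ell/2,a+\ell]$,
$$\tilde f\asymp T,\qquad(\log\tilde f)'=\frac1{x-a}-\delta+\phi_{\le l}' .$$

If $l=0$ or $b_l/\lambda_l\le1/(20\ell)$, then $\tilde f'\asymp T/\ell$ on $S$. Apply the fact on $S$ with $\zeta=\min(1,c\bar p)$.

Otherwise $\ell\ge\lambda_l/(20\epsilon)$. A fixed fraction of $S$ is then covered by disjoint intervals of length $\asymp\lambda_l$ on which $-\sin2\pi\theta_l\ge1/2$. By (4.1), $\tilde f'\asymp Tb_l/\lambda_l$ on these intervals. Apply the fact on each of them with $\zeta=\min(1,cTb_l)\ge\min(1,c\zeta_0)$.

In both cases $|f-\tilde f|\le\zeta/16$ when $\zeta_0$ and $\epsilon$ are small. This proves the claim.

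*Step 2.* Suppose $|t|\le c_1\nu/4$. Then $|F_1|\le c_1/4$, and
$$F_0=\pm f+O(\epsilon|t|^{1+\alpha}/h)=\pm f+O(\epsilon),$$
because $\nu^{1+\alpha}=h$. The first inequality follows from Step 1.

*Step 3.* Suppose $|t|>c_1\nu/4$. By (4.4), $[a,a+\ell]$ contains at least $c\epsilon^{-1/3}$ consecutive windows of length $2\pi\nu$. On each window, $F_0$ is affine up to $O(\epsilon\nu^{1+\alpha}/h)=O(\epsilon)$, and $\tau/\nu$ varies by $O(\epsilon^{1/3})$. Since $\tau$ is linear, $|\sin(\tau/2\nu)|\ge c$ on a fixed fraction of the windows. On such a window,
$$F(x_0+\nu r)=a_0+a_1r+a_2\cos(r+a_3)+O(\epsilon^{1/3}),\qquad c\le|a_2|\le2 .$$
The mean of $1-\cos2\pi(a_0+a_1r+a_2\cos(r+a_3))$ over $[0,2\pi]$ is positive and continuous in the parameters. It is periodic in $a_0$ and $a_3$, and it tends uniformly to one as $|a_1|\to\infty$. It therefore has an absolute positive lower bound. This completes the proof of the first inequality.

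*Step 4.* Choose $l\ge1$ with $\lambda_l\le|t|<\Lambda\lambda_l$. The subinterval on which $\lambda_l/3\le|\tau|\le2\lambda_l/3$ has relative length at least $1/(3\Lambda)$, and length at least $c\epsilon^{-1/3}\lambda_l$. On it,
$$|\phi_l(x+\tau)-\phi_l(x)|=2b_l\,\big|\sin\pi(\theta_l(x+\tau)-\theta_l(x))\big|\,\big|\sin\pi(\theta_l(x+\tau)+\theta_l(x))\big| .$$
By (4.1), the first sine factor is at least $1/2$, and the second is at least $1/2$ on half of the subinterval. The other terms of $\phi$ contribute $O(\epsilon b_l)$. The mean square is therefore at least $cb_l^2/\Lambda\ge c'|t|^{2\alpha}$. □

*Proof of Theorem 4.1(b).* Now $\delta=\delta_0h^{\alpha-1/2}$. Since $h^\alpha=o(h^{2\alpha-1})$, (4.2) gives the lower bound on $\mathcal E(Z^*)$. We show that $\mathcal H(Z^t)>\mathcal H(Z^*)$ for every pair and every $t\ne0$.

If $|t|\le\bar ph/2$, then $Z^t\in\mathcal B$ and strict convexity applies. If $|t|\ge\epsilon^{1/3}m$, it suffices to note that the distortion on $B$ equals $\frac16mh^2(1+3t^2/m^2+O(\epsilon))$ along the whole line.

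It remains to treat (4.4). In this range all gaps, and all $L_i^t$, equal $h(1+O(\epsilon^{1/3}))$. Write the distortion on gap $i$ as $\frac1{12}(L_i^t)^3(1+\chi_i^t)$. From (4.3) and $\int_0^112\min(r,1-r)^2\cos2\pi r\,dr=-6/\pi^2$,
$$\chi_i^t=-\frac{18}{\pi^2}\,b\,\big(\cos2\pi\theta(z_{i-1}^t)+O(\epsilon^{1/3})\big).$$
On $B^-$ we have $\theta(z_i^t)=i+F(z_i^*)+O(\epsilon)$, and $F$ varies by $O(\epsilon^{1/3})$ across a gap. On $B^+$ we bound the cosine by one. Lemma 4.3 gives
$$\sum_{i\in B}\big((L_i^t)^3\chi_i^t-L_i^3\chi_i^0\big)\ge c\,mh^2b .\tag{4.5}$$

Put $\Delta_i=L_i^t-L_i$, and let $Y$ be the root mean square of $\Delta_i/h$ over $B$. We have
$$(L_i^t)^3-L_i^3\ge3L_i^2\Delta_i+2L_i\Delta_i^2 .$$
The partial sums of the $\Delta_i$ are $O(|t|)$ and vanish at both ends of $B$. Summation by parts gives $\sum_ie^{2\delta z_i^*}\Delta_i=O(\delta m|t|)$. With (4.2) and (4.5), we obtain
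$$\frac{6\big(\mathcal H(Z^t)-\mathcal H(Z^*)\big)}{mh^2}\ge Y^2-C\sqrt{\epsilon b}\,Y-C\delta|t|+cb\ \ge\ \frac{Y^2}2+\frac{cb}2-C\delta|t| .\tag{4.6}$$

If $|t|\le h^{1/2}$, then $\delta|t|\le\delta_0h^\alpha$. The right side of (4.6) is positive when $\delta_0$ is small compared with $\epsilon$.

Suppose $|t|>h^{1/2}$. Summing the $\Delta_i$ over $B^-$ gives $Y\ge c|t|/m$. For $x$ in gap $i$ of $B^-$,
$$\log(L_i^t/L_i)=\log(1+t/\ell)+\phi(x+\tau)-\phi(x)+O(h^\alpha).$$
Lemma 4.3 therefore gives $Y\ge c'|t|^\alpha$ for large $j$. Since $\delta|t|\le\delta_0|t|^{2\alpha}$, the right side of (4.6) is again positive for small $\delta_0$.

Thus $Z^*$ is the unique minimizer on each of its search lines, and so it is a fixed point. By compactness, every correction of a configuration close enough to $Z^*$ ends in $\mathcal B$. For small $\gamma>0$, the neighborhood $\{Z\in\mathcal B:\mathcal H(Z)<\mathcal H(Z^*)+\gamma\}$ is therefore invariant. On it, $\mathcal H\ge\mathcal H(Z^*)$. □

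### 4.3. Slow convergence

Let $\alpha>1/2$, and normalize the density above so that $\Phi(1)=1$. Constants may now depend on $\rho$, except in $O$-terms containing $\epsilon$, where they remain absolute. Write $y_i=\Phi(z_i)$ and $\|y\|_p^p=h\sum_i|y_i|^p$. Start from
$$y_i^{(0)}=ih+\sigma\,ih(1-ih),\qquad 0<\sigma\le1/2 .$$
All cycles are regular, and $E-1\le C(\sigma^2+h^\alpha)$ at all times. Below, $o(1)$ refers to $\sigma,h\to0$.

**Lemma 4.4.** *If $\sigma$ and $h$ are small enough, then for every $k\ge1$,*
$$\|y^{(k)}-y^{(k-1)}\|_1\le C(\Gamma_k+\Gamma_{k+1}+h^\alpha)^{1/(2\alpha)} .$$

*Proof.* *Step 1. We show that $q_i=1+o(1)$ at all times.* Take a dyadic $m_0\asymp(\sigma^2+h^\alpha)^{1/2}$. Once a cycle has reached scale $m_0$, Lemma 3.1(a) gives $q_i=q_I(1+O(m_0^\kappa))$ for the block $I$ of size $m_0$ containing gap $i$. By (3.5), $(q_I-1)^2\le Cm_0$. This proves the claim at these stages, including the end of each cycle.

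At earlier stages, by Lemma 3.1(b), each correction of scale $m$ replaces $q_{B^\pm}$ by their average times $1+O(m^\kappa)$. The product of these factors over $m<m_0$ is $1+o(1)$. Lemma 3.1(a) again passes the estimate from blocks to gaps.

*Step 2. Fine scales.* Put $M^2=\xi^{-1}(\Gamma_k+\Gamma_{k+1}+h^\alpha)$, and choose $\mu\asymp M^{(1-\alpha)/\alpha}$ as in section 3.3. Proposition 3.4 applies to cycles $k$ and $k+1$. In either cycle, a half-sweep of scale $m\le\mu$ moves $y$ by at most $CmU\le CmM$ in $\|\cdot\|_2$.

Let $Z'$ be the configuration after scale $\mu$ in cycle $k$, and let $Z''=Z^{(k)}$. Then
$$\|y'-y^{(k-1)}\|_2\le C\mu M\le CM^{1/\alpha}.$$
It remains to bound $\tau_i=z_i''-z_i'$.

Let $D_Q(y)$ be the root mean square distance of $(y_i)_{i\in Q}$ from the affine functions of $i$. In the hierarchical hat basis in the index, the coefficient of $y$ belonging to a block $Q$ is $\frac12L(Q)u_Q$. By Step 1,
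$$\Big(\sum_{|Q|=s}sD_Q(y)^2\Big)^{1/2}\le C\sum_{2h\le s'\le s}s'X_{s'} .$$
For $s\le\mu$, the right side is $O(sM)$ at $Z'$. It is also $O(sM)$ after scale $s$ of cycle $k+1$, when $y$ is within $CsM$ of $y''$. Hence
$$\sum_{|Q|=s}s\big(D_Q(y')^2+D_Q(y'')^2\big)\le Cs^2M^2,\qquad h\le s\le\mu .\tag{4.7}$$

*Step 3. Coarse scales.* By Step 1, no block collapses. So on each block of size $\mu$, $\tau_i$ is an affine function of $z_i'$. Its slope is $o(1)$, by Step 1 and the continuity of $w$.

Consider the indices $l$ with $M^{1/\alpha}\le\lambda_l\le\mu/8$. Such indices exist because $M^{1/\alpha}=o(\mu)$, and they satisfy $\lambda_l\ge h^{1/2}$. Call a block $Q$ of size $8\lambda_l$ *active* if it contains an index whose displacement, denoted $\tau_Q$, satisfies
$$\lambda_{l+1}/10\le|\tau_Q|\le\lambda_l/10 .\tag{4.8}$$

On an active block, $\tau_i=\tau_Q(1+o(1))$. Near it, (4.1) gives $w=w_Q(1+b_l\cos2\pi\theta_l+O(\epsilon b_l))$ for a constant $w_Q\asymp1$. Integrating from $z_i'$ to $z_i''$,
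$$y_i''-y_i'=w_Q\tau_i+w_Q\tau_Qb_l\Big(a_Q\cos\Big(\frac{2\pi ih}{\lambda_l}+\vartheta_Q\Big)+O(\epsilon)+o(1)\Big),$$
where $\vartheta_Q$ is a constant and $a_Q=\sin(\pi\tau_Q/\lambda_l)/(\pi\tau_Q/\lambda_l)\ge1/2$.

The cosine runs through eight periods, so the second term has $D_Q\ge c\lambda_lb_l$. For the first term,
$$D_Q(\tau)=o(1)D_Q(z')\le o(1)\big(D_Q(y')+\lambda_lb_l\big).$$
Thus $D_Q(y')+D_Q(y'')\ge c\lambda_l^{1+\alpha}$. By (4.7), the active blocks for index $l$ have total size at most $CM^2\lambda_l^{-2\alpha}$.

For the largest admissible $\lambda_l$, which is comparable to $\mu$, a single active block would force
$$\mu^{1+2\alpha}\le CM^2\le C\mu^{2\alpha/(1-\alpha)}.$$
This is false for small $\mu$, since $\alpha>1/2$. As $\tau_0=0$ and $\tau_i-\tau_{i-1}=o(h)$, all $|\tau_i|$ lie below the corresponding window (4.8). Summing over the other windows,
$$\|\tau\|_1\le M^{1/\alpha}+CM^2\sum_{\lambda_l\ge M^{1/\alpha}}\lambda_l^{1-2\alpha}\le CM^{1/\alpha}.$$
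Since $\|y''-y'\|_1\le C\|\tau\|_1$, the lemma follows. □

*Proof of Theorem 4.1(c).* Choose $c_3>0$ small, and then $c_4>0$ small in terms of $c_3$. If $n>c_4N^{1-\alpha}$, then $n^{-\beta}\le CN^{1-2\alpha}$ and part (b) applies.

Otherwise take $\sigma=c_3n^{-\beta/2}$. Since $\sum_k\Gamma_k\le C(\sigma^2+h^\alpha)$, Lemma 4.4 and Jensen's inequality give
$$\|y^{(n)}-y^{(0)}\|_1\le Cn\Big(\frac{\sigma^2}n+h^\alpha\Big)^{1/(2\alpha)}\le C\sigma\Big(c_3^{(1-\alpha)/\alpha}+c_3^{-1}c_4^{1/(2-2\alpha)}\Big)\le\frac\sigma{16}.$$
The vector $y^{(0)}$ is at distance at least $\sigma/8$ from $(ih)_i$ in this norm. By (3.5) with $\mu=h$,
$$\frac\sigma{16}\le\max_i|y_i^{(n)}-ih|\le h\sum_i|q_i-1|\le\big(E(Z^{(n)})-1\big)^{1/2}.$$
Finally, $h^\alpha\le N^{1-2\alpha}\le c_4^\beta n^{-\beta}$. Lemma 3.2 now gives $\mathcal E(Z^{(n)})\ge c(n^{-\beta}+N^{1-2\alpha})$. □

## 5. Conclusion

Applied to the distortion with exact line searches, multilevel hat corrections escape local minima as well as accelerating convergence. In one dimension and for large $N$, they reach any prescribed relative accuracy in a number of cycles independent of $N$, whenever the density is positive with modulus of continuity $o(r^{1/2})$. They can fail to do so in $C^{1/2}$. For $1/2<\alpha<1$, the estimate (1.1) is sharp in both the number of cycles and the number of generators.

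The proofs use exact minimization and the fact that hats on the current mesh preserve the ratios of gaps within a block. Inexact searches, hats stored in advance and higher dimensions are not treated here.
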